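# The Price of Unknown Noise in Learning a Ranking from Fixed Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $\varepsilon$-accurate ranking of $k$ items in a random utility model with log-concave noise, when the evaluator sees menus of $s$ items from a list fixed in advance. Alovisetti, Mussi and Metelli showed that, if every round displays all items, ignorance of the noise distribution costs at most a logarithmic factor. We determine how far this extends. Under winner-only feedback, we characterize the small-$\varepsilon$ sample complexity of every list, up to a factor $\log k$, by a combinatorial quantity called its *swap overlap*. This yields a tight trade-off between distinct menus and observations. For $s=\sqrt k$ and comparable winning probabilities, known noise requires $O(\sqrt k)$ menus and $\tilde O(k/\varepsilon^2)$ observations. With unknown noise, learning is impossible with $k/2$ menus, takes $\Omega(k^{3/2}/\varepsilon^2)$ observations with polynomially many, and reaches the known-noise rate only with $k^{\Omega(\sqrt k)}$ menus. Under full-ranking feedback, learning is possible exactly when the comparison graph has diameter at most two.

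## 1 Introduction

Preference data are usually analyzed with a Random Utility Model (RUM), in which an evaluator compares noisy copies of latent utilities. The noise distribution is seldom known. Alovisetti, Mussi and Metelli (2026), henceforth AMM, showed that this hardly matters when all $k$ items are displayed together. Their algorithms use only log-concavity and a variance bound $V$, yet they nearly match lower bounds proved for known Gumbel noise. When only the winner is reported, the rate is $V/(P_{\min}\varepsilon^2)$, where $P_{\min}$ is the smallest winning probability.

AMM leave the display of subsets as an open challenge. We consider its non-adaptive form, in which a list of menus is prepared once and shown repeatedly, as in a questionnaire. With known noise, one estimates utility differences inside each menu and adds them along chains of overlapping menus. With unknown noise, two menus need not measure utility on the same scale. We therefore ask:

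> Which lists of menus reveal the ranking when the noise distribution is unknown, and how many more observations do they need?

Our contributions are the following.

- **Fundamental Limits for Every Design.** Under winner-only feedback, two items can be compared in a menu containing both, or across two menus that differ only by exchanging them. Theorem 6 shows that, in the worst case and for small $\varepsilon$, all other data together are useless. Theorem 5 gives the matching upper bound.
- **A Tight Trade-off between Menus and Observations.** Theorem 7 determines the best rate achievable with $L$ distinct menus. Unknown noise can cost a factor $\sqrt k$, and Theorem 8 exhibits this loss at polynomially small $\varepsilon$.
- **A New Separation between Feedback Types.** Full rankings permit learning from $O(k/s)$ menus of size $s$, while winners require $\Omega(\min\{k,k^2/s^2\})$.

Appendix A discusses earlier work.

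## 2 Preliminaries

All constants, including those hidden in $O$, $\Omega$ and $\Theta$, are absolute. We write $e_i$ for the $i$-th coordinate vector and $\tau_{ij}$ for the transposition of $i$ and $j$, which also acts on subsets of $[k]$.

**Log-concavity.** Let $\mathcal N_V$ be the class of centered, absolutely continuous, log-concave distributions with variance at most $V$. The density $f$ of such a distribution is bounded, and its CDF $F$ satisfies
$$f\ge \frac{F(1-F)}{\sqrt{3V}}\quad\text{almost everywhere}\tag{1}$$
(AMM, Lemma 12). We set $\kappa:=1/\sqrt{12V}$.

**Plackett–Luce instances.** Under Gumbel noise of scale $\beta$, item $a$ wins a menu with probability proportional to its *weight* $e^{u_a/\beta}$. This is the Plackett–Luce (PL) model.

## 3 Problem Formulation

### 3.1 Feedback-generation Process

Fix $3\le s\le k$. A *menu* is an $s$-element subset of $[k]$. An *instance* is a pair $(\nu,\boldsymbol u)\in\mathcal N_V\times\mathbb R^k$. When menu $S$ is shown, each $a\in S$ receives the value $U_a=u_a+N_a$, with fresh independent $N_a\sim\nu$. *Full-ranking* (FR) feedback reports the order of these values. *Winner-only* (WO) feedback reports the item with the largest one. We denote the probability that $a$ wins by $P(a\mid S)$.

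A *design* is a list of $M$ menus, with repetitions allowed. Let $\mu(S)$ be the fraction of entries equal to $S$. The learner observes *sweeps*, each consisting of one round per entry. The *star design* consists of $\lceil (k-1)/(s-1)\rceil\le 3k/s$ menus that contain item $1$ and together cover $[k]$.

### 3.2 The PAC Objective

Following AMM, a ranking is *$\varepsilon$-accurate* if it places $i$ before $j$ whenever $u_i-u_j\ge\varepsilon$. An algorithm stops after an almost surely finite number of sweeps and returns a ranking. It is *$(\varepsilon,\delta)$-PAC* on an instance if this ranking is $\varepsilon$-accurate with probability at least $1-\delta$. Its sample complexity is $\mathbb E[T]$, where $T$ counts rounds.

Let $\mathcal I_p$ be the set of instances with $P(a\mid S)\ge p$ for all menus $S$ and all $a\in S$. This class does not depend on the design. For $s=k$, the condition reads $P_{\min}\ge p$. Throughout,
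$$0<p\le\frac1{10s},\qquad 0<\varepsilon\le\sqrt V,\qquad 0<\delta\le\frac14,\qquad T_0:=\frac{V}{p\,\varepsilon^2}.$$

**Definition 1 (Learnability).** An algorithm is *agnostic* if it is $(\varepsilon,\delta)$-PAC on all of $\mathcal I_p$. A design is *learnable* if it admits an agnostic algorithm for all $p,\varepsilon,\delta$.

## 4 Full-Ranking Feedback

The *comparison graph* of a design joins two items if some listed menu contains both. Proofs for this section are in Appendix B.

### 4.1 The Resolution Factor

All our upper bounds rest on one inequality.

**Lemma 1 (Sensitivity).** *Fix $\nu\in\mathcal N_V$ and a set $S$ of at least two items. Let $\boldsymbol u$ and $\boldsymbol u+\boldsymbol d$ induce strictly positive winning distributions $P$ and $Q$ on $S$. If $a$ maximizes and $b$ minimizes $\boldsymbol d$ over $S$, then*
$$\frac{Q_a}{Q_b}\ge e^{\kappa(d_a-d_b)}\,\frac{P_a}{P_b}.$$

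We compare items $i$ and $j$ through two kinds of *tests*.

- A *direct test* is $Z=\mathbb 1\{i\text{ wins}\}-\mathbb 1\{j\text{ wins}\}$, computed from one round on a set containing both items.
- A *twin test* is $Z=\mathbb 1\{i\text{ wins }S\}-\mathbb 1\{j\text{ wins }\tau_{ij}S\}$, computed from two different rounds, where $i\in S$ and $j\notin S$.

On $\mathcal I_p$, both tests satisfy $\mathbb P[Z\ne0]\ge p$ and
$$\mathbb E[Z\mid Z\ne0]\ge\tanh\big(\kappa(u_i-u_j)/2\big)\quad\text{whenever }u_i\ge u_j.\tag{2}$$
We call $\eta:=\tanh(\kappa\varepsilon/2)$ the resolution factor.

### 4.2 The Swap-Rank Algorithm

Suppose every sweep supplies, for each pair, at least one test, and that tests of the same pair use disjoint rounds. Set $n_0:=\lceil 8\eta^{-2}\log(k^2/\delta)\rceil$.

**Stopping rule.** Stop after the first sweep by which every pair has $n_0$ nonzero outcomes.

**Output recommendation.** Let $\bar Z_{ij}=-\bar Z_{ji}$ be the mean of the first $n_0$ nonzero outcomes for $(i,j)$. Draw an edge $i\to j$ if $\bar Z_{ij}>\eta/2$. Return a topological order if one exists, and any ranking otherwise.

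A full ranking reveals the winner of each two-item subset of the menu. Adjacent items therefore have a direct test. Non-adjacent items with a common neighbor $\ell$ have a twin test on $\{i,\ell\}$ and $\{j,\ell\}$.

**Theorem 2 (Upper bound for full-ranking feedback).** *If the comparison graph has diameter at most two, Swap-Rank is agnostic and $\mathbb E[T]=O(MT_0\log(k/\delta))$ on $\mathcal I_p$. In particular, the star design is learnable.*

### 4.3 Information-theoretic Lower Bound

**Theorem 3 (Lower bound for full-ranking feedback).** *Suppose $i$ and $j$ are neither adjacent nor have a common neighbor. Then, for some $p>0$, two instances in $\mathcal I_p$ have the same FR feedback distribution, although $u_i>u_j$ in one and $u_i<u_j$ in the other. Hence the design is not learnable.*

## 5 Winner-Only Feedback

Proofs for this section are in Appendix C.

### 5.1 The Known-Noise Benchmark

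**Theorem 4 (Known noise).** *For every $\nu\in\mathcal N_V$, an algorithm that knows $\nu$ and uses the star design is $(\varepsilon,\delta)$-PAC on the instances of $\mathcal I_p$ with noise $\nu$, with*
$$T=O\Big(\frac ks\,T_0\log\frac k\delta\Big).$$
*For known Gumbel noise of variance $V/2$ and sufficiently small $\varepsilon$, every design requires $\Omega(\frac ksT_0\log\frac1\delta)$ rounds in the worst case.*

Without knowledge of $\nu$, the same design fails at constant accuracy.

**Example 1.** Take a star design with at least two menus, any two of which meet only in item $1$. Choose $i\neq1$ in one menu and distinct $j,j'\ne1$ in another. All other items have utility zero.

In the first instance, the noise is $\sqrt V(1-E)$ with $E$ standard exponential, $u_i=\sqrt V\log4$, and $u_j=u_{j'}=\sqrt V\log 3$. A zero-utility item can win only if all values in its menu are below $\sqrt V$. Given this event, the values are exchangeable by memorylessness. Each zero-utility item thus wins with probability $1/(4s)$ in the menu of $i$, and $1/(9s)$ in the menu of $j$.

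The second instance is PL with variance $V$, weight $3s+1$ for $i$, and weight $4s+1$ for $j$ and $j'$. It has exactly the same winning probabilities on every listed menu. However, $u_i-u_j=\sqrt V\log\frac43>\sqrt V/5$ in the first instance, whereas
$$u_j-u_i=\frac{\sqrt{6V}}{\pi}\log\frac{4s+1}{3s+1}>\frac{\sqrt V}5$$
in the second. Both belong to $\mathcal I_{1/(36s)}$, so accuracy $\sqrt V/5$ is unattainable on this class.

### 5.2 The Swap Overlap

**Definition 2 (Swap overlap).** For $i\neq j$, let
$$\gamma_{ij}:=\sum_{S\ni i}\min\{\mu(S),\mu(\tau_{ij}S)\}.$$
The *swap overlap* of the design is $\gamma:=\min_{i\ne j}\gamma_{ij}$.

A sweep supplies $M\gamma_{ij}$ tests of $(i,j)$ on disjoint rounds. Some item occurs in at most a fraction $s/k$ of the rounds, so $\gamma\le s/k$.

**Theorem 5 (Upper bound for winner-only feedback).** *If $\gamma>0$, Swap-Rank is agnostic and, on $\mathcal I_p$,*
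$$\mathbb E[T]=O\Big(M+\frac{T_0}{\gamma}\log\frac k\delta\Big).$$

### 5.3 Information-theoretic Lower Bound

The statistic that Swap-Rank computes for a pair ignores most of the data, including everything that could be used to estimate the noise. Our main result shows that no algorithm does substantially better.

**Theorem 6 (Lower bound for winner-only feedback).** *For every design and all $p,V$, there is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. If $\gamma=0$, no agnostic algorithm exists. If $\gamma>0$, every agnostic algorithm satisfies*
$$\mathbb E[T]=\Omega\Big(\frac{T_0}{\gamma}\log\frac1\delta\Big)$$
*on some PL instance in $\mathcal I_p$.*

For $s=k$ we have $\gamma=1$, and we recover the rate of AMM.

The proof perturbs the Gumbel distribution within $\mathcal N_V$. To first order, such a perturbation acts like a change in each item's utility that depends only on its winning probability in the current menu. On a finite set of probabilities, this dependence can be prescribed freely. The noise can therefore imitate a change in $u_i$, except where symmetry forces $i$ and $j$ to have equal winning probabilities. The exceptions are what $\gamma_{ij}$ counts.

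### 5.4 Optimal Designs

For a budget of $L$ distinct menus, let $t$ be the largest integer in $[s]$ with $3\binom kt\le L$, and let $t=0$ if there is none. With the convention $s/0=\infty$, define
$$R:=\min\Big\{\frac ks,\ \frac st\Big\}.$$

**Theorem 7 (Price of unknown noise).** *Let $s\le k/3$, and consider designs with at most $L$ distinct menus.*

*(a) If $L\le\frac12\min\{k,k^2/s^2\}$, none is learnable.*

*(b) If $L\ge6\min\{k,k^2/s^2\}$, the supremum of their swap overlaps is $\Theta(s^2/k^2+t/k)$. For $\varepsilon$ below a threshold depending only on $k,s,p,V$, the worst-case sample complexity over $\mathcal I_p$, optimized over these designs and agnostic algorithms, is*
$$\Omega\Big(R\,\frac ks\,T_0\log\frac1\delta\Big)\quad\text{and}\quad O\Big(R\,\frac ks\,T_0\log\frac k\delta\Big).$$

Comparison with Theorem 4 identifies $R$ as the price of unknown noise. Since $L\ge(k/s)^t$, a bounded price requires $L\ge(k/s)^{\Omega(s)}$ when $k/s\to\infty$. The table shows the case $s=\sqrt k$, $p=1/(10s)$, with logarithmic factors omitted.

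| Noise | Distinct menus | Optimal number of rounds |
|---|---|---|
| Known | $O(\sqrt k)$ | $kV/\varepsilon^2$ |
| Unknown | at most $k/2$ | not learnable |
| Unknown | from $6k$ to any fixed power of $k$ | $k^{3/2}V/\varepsilon^2$ |
| Unknown | $k^{\Theta(\sqrt k)}$ | $kV/\varepsilon^2$ |

The accuracy thresholds in Theorems 6 and 7 come from interpolation and may be extremely small. For short lists we obtain a polynomial threshold, whose exponents we have not optimized.

**Theorem 8 (Polynomial accuracy).** *There is a constant $c>0$ such that, for every design with at most $k/2$ distinct menus and every $\varepsilon\le c\,p^{45}k^{-3}\sqrt V$, every agnostic algorithm satisfies*
$$\mathbb E[T]=\Omega\Big(\frac{k^2}{s^2}\,T_0\log\frac1\delta\Big)$$
*on some PL instance in $\mathcal I_p$.*

For $4\sqrt k\le s\le k/3$, the covering design of Appendix C.5 attains this bound up to a factor $\log k$. At $s=\lceil4\sqrt k\rceil$, the price is again of order $\sqrt k$.

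## 6 Open Challenges

Three questions remain. First, we do not know how large $\varepsilon$ can be in Theorem 7 when $L>k/2$. At moderate accuracy, approximate symmetry of a design may substitute for exact symmetry. Second, our upper and lower bounds differ by $\log(k/\delta)$ versus $\log(1/\delta)$. Third, under FR feedback we characterized learnability, but not the optimal rate of each design.

## Appendix A. Related Works

The closest work is AMM, from which we take the noise class, the accuracy criterion, inequality (1), and the use of a topological order as output. Their setting is the design with the single menu $[k]$.

**Fixed designs.** For a known noise distribution, Hajek et al. (2014) and Shah et al. (2016) bound the estimation error through the Laplacian of the comparison graph, and connectivity suffices for consistency. Pananjady et al. (2017) show that connectivity does not suffice for estimating pairwise probabilities under strong stochastic transitivity. Their hard instances are noisy-sorting models. Ours are log-concave RUMs, and under WO feedback they can be arbitrarily close to PL.

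**Unknown noise.** That winning probabilities within a menu are ordered like the utilities goes back at least to Manski (1975). Nguyen (2022) uses this property and its analogue for twin menus to analyze win counting when all menus are equally likely. The idea behind our two tests is thus not new. Our contribution is the converse, that these tests determine the rate of every design, together with the resulting trade-off. Saha and Gopalan (2020) bound ratios of winning probabilities for adaptive best-item identification. Heckel et al. (2016) show that parametric assumptions save only logarithmic factors in active pairwise ranking. Theorem 7 shows that the saving can be polynomial for fixed menus.

**Techniques.** Theorem 4 is a quantitative form of the inversion of choice probabilities of Hotz and Miller (1993). Choosing a nuisance perturbation that masks the parameter of interest follows Stein (1956). The vertex argument in Appendix C.6 is familiar from discrepancy theory (Beck and Fiala, 1981).

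## Appendix B. Technical Results and Proofs for Section 4

### B.1 Sensitivity of the Winning Probabilities

*Proof of Lemma 1.* Let $f_\ell,F_\ell$ be the density and CDF of $U_\ell$. Then $P_a=\int f_a\prod_{\ell\ne a}F_\ell$, and for any distinct $a,b\in S$,
$$\Phi_{ab}:=-\frac{\partial P_a}{\partial u_b}=\int f_af_b\prod_{\ell\ne a,b}F_\ell=\Phi_{ba}.$$
These derivatives are continuous because $f\in L^2$.

Let $I$ be the winner and $X$ its value, and let primes denote an independent round. Applying (1) to $f_b$ gives
$$\sqrt{3V}\,\Phi_{ab}\ge\mathbb P[I=a,\ U_b'>X]\ge\mathbb P[I=a,\ I'=b,\ X'>X].$$
Exchanging both the items and the rounds gives the same bound with $X'<X$. Adding the two yields $\Phi_{ab}\ge\kappa P_aP_b$.

Now take $a,b$ as in the statement, and move along $\boldsymbol u+z\boldsymbol d$ for $z\in[0,1]$. Winning probabilities depend only on utility differences, so
$$\dot P_a=\sum_{\ell\ne a}\Phi_{a\ell}(d_a-d_\ell)\ge\kappa P_a\sum_\ell P_\ell(d_a-d_\ell)\ge0.$$
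Likewise, $\dot P_b\le\kappa P_b\sum_\ell P_\ell(d_b-d_\ell)\le0$. Both probabilities are monotone and hence stay positive. Therefore $\frac{d}{dz}\log(P_a/P_b)\ge\kappa(d_a-d_b)$, and we integrate. ∎

*Proof of (2).* Put $\Delta=u_i-u_j\ge0$. Removing items only increases winning probabilities, so the lower bound $p$ also holds on subsets of menus. It suffices to show that $\mathbb P[Z=1]\ge e^{\kappa\Delta}\,\mathbb P[Z=-1]$.

For a direct test, apply Lemma 1 starting from the vector with $u_i$ and $u_j$ exchanged, with $\boldsymbol d=\Delta(e_i-e_j)$. This gives $(P(i\mid S)/P(j\mid S))^2\ge e^{2\kappa\Delta}$. Clearly $\mathbb P[Z\neq0]\ge p$.

For a twin test, write $x=P(i\mid S)$ and $y=P(j\mid\tau_{ij}S)$. Replacing $j$ by $i$ raises one utility by $\Delta$. Lemma 1 thus gives $P(b\mid S)/x\le e^{-\kappa\Delta}P(b\mid\tau_{ij}S)/y$ for every $b\in S\setminus\{i\}$. Summing over $b$ yields $x(1-y)\ge e^{\kappa\Delta}y(1-x)$, as required. Finally, $\mathbb P[Z\ne0]=x(1-y)+(1-x)y\ge\min\{x,1-x\}\ge p$. ∎

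### B.2 The PAC Property and Sample Complexity

**Lemma 9.** *If each sweep supplies at least $g\ge1$ tests per pair on disjoint rounds, Swap-Rank is agnostic and uses $O(1+g^{-1}T_0\log(k/\delta))$ sweeps in expectation.*

*Proof.* Fix an ordered pair with $u_i\ge u_j$. Given the absolute values of all its tests, the nonzero outcomes are independent signs whose means satisfy (2). By Hoeffding's inequality,
$$\bar Z_{ij}>\tanh\big(\kappa(u_i-u_j)/2\big)-\eta/2$$
except with probability $e^{-n_0\eta^2/8}\le\delta/k^2$. If this holds for all such pairs, every edge points to an item of strictly smaller utility, and every gap of at least $\varepsilon$ produces an edge. The output is then $\varepsilon$-accurate.

For $n\ge2n_0/(gp)$, Chernoff's bound shows that more than $n$ sweeps are needed with probability at most $k^2e^{-ngp/8}\le e^{-ngp/16}$, because $n_0\ge16\log k$. Summing over $n$ gives $O(1+n_0/(gp))$ expected sweeps. The claim follows from $\eta=\Theta(\varepsilon/\sqrt V)$. ∎

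Theorem 2 is the case $g=1$, and Theorem 5 is the case $g=M\gamma$.

### B.3 Information-theoretic Lower Bound

*Proof of Theorem 3.* We use noise supported on $[0,1]$. Centering it, and multiplying noise and utilities by $\sqrt V$, gives instances with noise in $\mathcal N_V$.

Start from the density $f(y)=6y(1-y)$ on $[0,1]$, with CDF $F$. Since $(\log f)''\le-8$, the function $F+g$ is the CDF of a log-concave distribution whenever $g$ is smooth, compactly supported in $(0.1,0.9)$, and small in $C^3$.

Give utility $0.6$ to $i$, utility $0.9$ to its neighbors, utility $0.6\pm h$ to $j$, and utility $0$ to all other items. For small $h$, the utility range is below $1$, so all winning probabilities are positive.

*Menus containing neither $i$ nor $j$.* These contain only high items, of utility $0.9$, and low items, of utility $0$. The interleaving of the two types is determined by $\min\{N_a,0.1\}$ for high items and $\max\{N_a,0.9\}$ for low items. Its distribution does not depend on $g$. Given the interleaving, the labels within each type are uniformly ordered.

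*Menus containing $i$ or $j$.* The remaining $s-1$ items have equal utility. Let $d$ be the offset of the special item, so $d=-0.3$ for $i$ and $d=0.6\pm h$ for $j$. The number of items it beats is a mixture of binomials. The ranking distribution is therefore determined by
$$H_r(F,d):=\int F(y+d)^r\,dF(y),\qquad r=1,\dots,s-1.$$
After integration by parts, the derivative of $H_r$ in direction $g$ is
$$\int g(y)\,r\big[F(y)^{r-1}f(y-d)-F(y+d)^{r-1}f(y+d)\big]\,dy.$$

We claim that these $2(s-1)$ functionals, for $d\in\{0.6,-0.3\}$, are linearly independent. A dependence would give polynomials $A,B$, not both zero, such that on $(0.1,0.9)$,
$$A(F(y))f(y-0.6)-A(F(y+0.6))f(y+0.6)+B(F(y))f(y+0.3)-B(F(y-0.3))f(y-0.3)=0.$$
Each term is a polynomial on one side of a breakpoint and zero on the other. The four breakpoints are $0.6$, $0.4$, $0.7$ and $0.3$. Near $0.6$, the last three terms are analytic, so the first is too. It must then vanish on both sides, which forces $A=0$. The same argument at $0.7$ gives $B=0$, proving the claim.

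We can thus restrict $g$ to a $2(s-1)$-dimensional space on which the derivative is invertible. The quantities $H_r(F+g,d)$ are continuously differentiable in $(g,d)$. For small $h>0$, the implicit function theorem gives a small $g$ such that, for all $r\le s-1$,
$$H_r(F+g,0.6-h)=H_r(F,0.6+h),\qquad H_r(F+g,-0.3)=H_r(F,-0.3).$$
These two instances generate the same feedback and order $i,j$ oppositely. ∎

## Appendix C. Technical Results and Proofs for Section 5

### C.1 Log-concave Perturbations of the Gumbel Distribution

Set $\beta:=\sqrt{3V}/\pi$ and $\lambda_r:=1+1/r$. For $\theta\in\mathbb R^m$, with $m$ arbitrary, define
$$g_\theta(y):=e^{-y}+\sum_{r=1}^m\theta_r\big(\lambda_re^{-\lambda_ry}-e^{-y}\big),\qquad \psi_\theta(x):=\sum_{r=1}^m\frac{\theta_r}{x+r}.$$
Cauchy matrices are invertible, so $\psi_\theta$ can take any prescribed values at $m$ distinct positive points. Let $\nu_\theta$ be the centered distribution of $-\beta\log Y$, where $Y>0$ has density $g_\theta$. In particular, $\nu_0$ is Gumbel with variance $V/2$.

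**Lemma 10.** *If $\|\theta\|_1\le1/4$, then $\nu_\theta$ is well defined and belongs to $\mathcal N_V$.*

*Proof.* Write $g_\theta(y)=e^{-y}(1+\varphi(y))$, where $\varphi(y)=\sum_r\theta_r(\lambda_re^{-y/r}-1)$. Then
$$|\varphi|\le\|\theta\|_1,\qquad|\varphi'|\le2\|\theta\|_1,\qquad|y\varphi''|\le\|\theta\|_1.$$
Thus $g_\theta$ is positive, integrates to one, and is at most $\frac54g_0$. The last bound gives variance at most $5V/8$.

With $y=e^{-x}$, the log-density of $-\log Y$ is $-x-y+\log(1+\varphi(y))$. Its second derivative in $x$ equals
$$y\Big(-1+\frac{\varphi'+y\varphi''}{1+\varphi}-\frac{y\varphi'^2}{(1+\varphi)^2}\Big)\le0.\qquad∎$$

Given positive weights $\boldsymbol w$, write $W_S:=\sum_{a\in S}w_a$ and $q_{a,S}:=w_a/W_S$. Let $P_{\theta,\boldsymbol d}$ denote the winning probabilities under noise $\nu_\theta$ and utilities $u_a=\beta(\log w_a+d_a)$.

**Lemma 11.** *Suppose $\zeta:=s\|\theta\|_1+\|\boldsymbol d\|_\infty\le1/4$. Fix a menu $S$, and put $q_a=q_{a,S}$ and $\chi_a=d_a+\psi_\theta(q_a)$. Then*
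$$P_{\theta,\boldsymbol d}(a\mid S)=q_a\Big(1+\chi_a-\sum_{\ell\in S}q_\ell\chi_\ell+O(\zeta^2)\Big).$$

*Proof.* The winner minimizes $Y_a/(w_ae^{d_a})$. If the $Y_\ell$ were exponential with rates $z_\ell$, item $a$ would win with probability $q_aK(\boldsymbol z,\boldsymbol d)$, where
$$K(\boldsymbol z,\boldsymbol d):=\frac{z_ae^{d_a}}{\sum_\ell q_\ell z_\ell e^{d_\ell}}.$$
Let $D_z$ be the point mass at $z$. The density $g_\theta$ is a signed mixture of exponentials with mixing measure $D_1+\Lambda$, where $\Lambda=\sum_r\theta_r(D_{\lambda_r}-D_1)$ has total variation at most $2\|\theta\|_1$. By multilinearity,
$$P_{\theta,\boldsymbol d}(a\mid S)=q_a\int K(\boldsymbol z,\boldsymbol d)\,(D_1+\Lambda)^{\otimes S}(d\boldsymbol z).\tag{3}$$
For $\boldsymbol z\in[1,2]^S$, the function $K$ is bounded by a constant. Its first two derivatives along the segment from $0$ to $\boldsymbol d$ are $O(\|\boldsymbol d\|_\infty)$ and $O(\|\boldsymbol d\|_\infty^2)$.

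Expand the product measure in (3). The terms with at least two factors $\Lambda$ have total variation at most $e^{2\zeta}-1-2\zeta=O(\zeta^2)$. The term with no such factor contributes $1+d_a-\sum_\ell q_\ell d_\ell+O(\zeta^2)$.

In the $s$ terms with exactly one factor $\Lambda$, setting $\boldsymbol d=0$ costs $O(\zeta^2)$ in total. If $z_\ell=\lambda_r$ and all other rates equal $1$, then
$$K(\boldsymbol z,0)-1=\frac{\mathbb 1\{\ell=a\}-q_\ell}{q_\ell+r}.$$
Multiplying by $\theta_r$ and summing over $r$ and $\ell$ gives $\psi_\theta(q_a)-\sum_\ell q_\ell\psi_\theta(q_\ell)$. ∎

### C.2 Reduction to Interpolation

Call $\boldsymbol w$ *admissible for $(i,j)$* if $w_i=w_j\in[4sp,5sp]$ and all other weights lie in $[1,2]$. Every menu then has $s/3\le W_S\le2s$, so
$$q_{a,S}\ge2p\ \text{ for all }a\in S,\qquad q_{i,S}\le15p\ \text{ if }i\in S.\tag{4}$$

**Lemma 12.** *Let $\boldsymbol w$ be admissible for $(i,j)$, and let $\psi$ equal $\psi_\theta$ plus a constant. Put $h:=\varepsilon/\beta$, $B:=s(1+\|\theta\|_1)$, and*
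$$J:=\sum_S\mu(S)\sum_{a\in S}q_{a,S}\big(\psi(q_{a,S})-\mathbb 1\{a=i\}\big)^2.$$
*If $hB$ is below a sufficiently small constant, every agnostic algorithm satisfies*
$$\mathbb E[T]=\Omega\Big(\frac{\log(1/\delta)}{h^2J+h^4B^4}\Big)$$
*on a PL instance in $\mathcal I_p$. For $\theta=0$, the bound also holds for algorithms that know the noise is $\nu_0$.*

*Proof.* Consider $P^+:=P_{0,\,he_i}$ and $P^-:=P_{2h\theta,\,-he_i}$. The gap $u_i-u_j$ equals $\varepsilon$ in the first instance and $-\varepsilon$ in the second. By Lemmas 10 and 11, both noises lie in $\mathcal N_V$ and $P^\pm(a\mid S)\ge q_{a,S}/2\ge p$ for every menu. Both instances are therefore in $\mathcal I_p$.

Fix $S$, and put $\rho_a=\psi(q_a)-\mathbb 1\{a=i\}$ and $\bar\rho=\sum_aq_a\rho_a$. Lemma 11 gives
$$P^-(a\mid S)-P^+(a\mid S)=q_a\big(2h(\rho_a-\bar\rho)+O(h^2B^2)\big).$$
Bounding the KL divergence by the $\chi^2$ divergence, we obtain
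$$D_{\rm KL}\big(P^+(\cdot\mid S)\,\|\,P^-(\cdot\mid S)\big)=O\Big(h^2\sum_aq_a\rho_a^2+h^4B^4\Big).$$
One sweep thus has divergence $O(M(h^2J+h^4B^4))$. Apply Lemma 15 to the event that $i$ is ranked before $j$, and multiply the number of sweeps by $M$. ∎

### C.3 Information-theoretic Lower Bound

**Lemma 13.** *For every pair $(i,j)$ there are admissible weights such that, with $\tau=\tau_{ij}$, the equality $q_{a,S}=q_{b,S'}$ holds if and only if $(b,S')\in\{(a,S),(\tau a,\tau S)\}$.*

*Proof.* The "if" direction follows from $w_i=w_j$. For the converse, regard the $k-1$ free weights as indeterminates, and suppose $w_aW_{S'}=w_bW_S$ holds identically. Since $s\ge3$, the form $W_S$ involves at least two indeterminates, so $w_a$ does not divide it. Hence $w_a=w_b$ and $W_S=W_{S'}$ as polynomials. This gives $b\in\{a,\tau a\}$ and $S'\in\{S,\tau S\}$. Since $a\in S$ and $b\in S'$, the pair $(b,S')$ is one of the two listed.

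Every other equality holds only on a null set of weights, and there are finitely many such equalities. ∎

*Proof of Theorem 6.* Choose $(i,j)$ with $\gamma_{ij}=\gamma$, and take weights from Lemma 13.

*Case 1: $\gamma>0$.* By interpolation, choose $\psi=\psi_\theta$ equal to $1$ on
$$\{q_{i,S}: i\in S,\ \mu(S)>\mu(\tau S)\}$$
and equal to $0$ at every other value $q_{a,S}$. By Lemma 13, the residual $\psi(q_{a,S})-\mathbb 1\{a=i\}$ vanishes except at two kinds of pairs, both indexed by menus $S\ni i$:

- at $(i,S)$ when $\mu(S)\le\mu(\tau S)$, where it equals $-1$;
- at $(j,\tau S)$ when $\mu(S)>\mu(\tau S)$, where it equals $1$.

In either case, the affected menu has frequency $\min\{\mu(S),\mu(\tau S)\}$. Thus (4) gives
$$J\le15p\gamma.\tag{5}$$
The quantity $B$ does not depend on $\varepsilon$. For small $\varepsilon$, Lemma 12 applies and $h^2B^4\le p\gamma$, which proves the bound.

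*Case 2: $\gamma=0$.* No listed menu $S$ that meets $\{i,j\}$ has $\tau S$ listed. By Lemma 13, the values $q_{a,S}$ over the distinct listed menus are all different. Let $m$ be their number.

By (3), the map $(\theta,h)\mapsto P_{\theta,-he_i}-P_{0,he_i}$, restricted to listed menus, is smooth. It vanishes at the origin and takes values in the space of arrays $(v_{a,S})$ that sum to zero on each menu. Its derivative in $\theta$ at the origin maps onto this space. Indeed, by Lemma 11, the array $v$ is obtained by interpolating $\psi_\theta(q_{a,S})=v_{a,S}/q_{a,S}$.

The implicit function theorem now gives $\theta(h)\to0$ such that $P_{\theta(h),-he_i}=P_{0,he_i}$ on all listed menus. For a small $h>0$, both instances belong to $\mathcal I_p$. They generate the same feedback, and their gaps $u_i-u_j$ are $\mp\beta h$. No algorithm is PAC on both when $\varepsilon\le\beta h$. ∎

### C.4 Known Noise

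*Proof of Theorem 4.* Let $\alpha=\kappa\varepsilon/11$, and observe $\lceil3\log(6k/\delta)/(\alpha^2p)\rceil$ sweeps. There are at most $3k$ item–menu pairs. By Chernoff's bound, all empirical frequencies satisfy $|\hat P_a-P_a|\le\alpha P_a$ with probability at least $1-\delta$. Assume this event.

For each listed menu, choose utilities $\boldsymbol v$ with $v_1=0$ whose winning distribution $Q$ under $\nu$ satisfies $|\hat P_a-Q_a|\le\alpha Q_a$ for all $a$. The true utilities, shifted by $-u_1$, are one such choice. With $\boldsymbol d=\boldsymbol v-\boldsymbol u$ on this menu, Lemma 1 gives
$$\kappa\big(\max_ad_a-\min_ad_a\big)\le2\log\frac{1+\alpha}{1-\alpha}\le5\alpha.$$
Hence $|v_a-(u_a-u_1)|<\varepsilon/2$. Sorting one such estimate per item gives an $\varepsilon$-accurate ranking.

For the lower bound, let $i$ occur in at most a fraction $s/k$ of the rounds. Apply Lemma 12 with any $j\ne i$ and $\psi=0$, for which $J\le15ps/k$. ∎

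### C.5 Optimal Designs

Call two menus *neighbors* if they share exactly $s-1$ items.

**Lemma 14.** *Let $n\ge1$ be an integer. If every member of a nonempty family of menus has at least $nk$ neighbors in the family, the family has at least $k^n/n!$ members.*

*Proof.* Fix a member $S_0$, and let $A_r$ count the members at distance $r$, meaning $|S\setminus S_0|=r$. Moving from such an $S$ to a neighbor increases the distance, unless the move removes an item of $S\setminus S_0$ or adds an item of $S_0\setminus S$. There are at most $r(k-s)+rs=rk$ such exceptional moves. A menu at distance $r+1$ has at most $(r+1)^2$ neighbors at distance $r$. Therefore $(r+1)^2A_{r+1}\ge(n-r)kA_r$ for $r<n$, which gives $A_n\ge k^n/n!$. ∎

*Proof of Theorem 7.* (a) A pair with $\gamma_{ij}>0$ either lies in a listed menu or is the symmetric difference of two listed menus. The number of such pairs is at most $L\binom s2+\binom L2$. The first term is at most $\frac12\binom k2$, and the second is strictly less than $\frac12\binom k2$. Hence $\gamma=0$, and Theorem 6 applies.

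(b) Let $\Gamma$ be the supremum of the swap overlaps.

*Constructions.* For the *covering design*, partition $[k]$ into $\lceil k/\lfloor s/2\rfloor\rceil\le10k/(3s)$ blocks of size at most $\lfloor s/2\rfloor$. For each two blocks, list a menu containing both. This uses at most $6k^2/s^2$ entries and has $\gamma\ge s^2/(6k^2)$.

If $t\ge1$, take three disjoint sets of size $s-t$, and for each of them list all menus containing it. This uses at most $3\binom kt\le L$ entries. Any pair $\{i,j\}$ avoids one of the three sets. The corresponding third of the list is invariant under $\tau_{ij}$, and a fraction $t/(k-s+t)$ of it contains $i$. Hence $\gamma\ge t/(3k)$.

If $L<6k^2/s^2$, the hypothesis forces $L\ge6k$ and $s^2<k$. Then $t\ge1$ and $s^2/k^2\le t/k$, so the covering design is not needed. In all cases, $\Gamma=\Omega(s^2/k^2+t/k)$.

*Upper bound on $\Gamma$.* Summing Definition 2 over pairs gives
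$$\binom k2\gamma\le\sum_{i<j}\gamma_{ij}=\binom s2+\sum_{\{S,S'\}\text{ neighbors}}\min\{\mu(S),\mu(S')\}.$$
Suppose every nonempty subfamily of the listed menus has a member with at most $D$ neighbors in that subfamily. Delete such members one at a time, charging each deleted $S$ at most $D\mu(S)$. This bounds the last sum by $D$, so $\gamma=O((s^2+D)/k^2)$. There are three cases.

- If $t=0$, then $6k^2/s^2\le L<3k$. We may take $D=L=O(s^2)$.
- If $1\le t\le s-2$, then $L<3\binom k{t+1}\le k^{t+2}/(t+2)!$, because $t+2\le k/3$. Lemma 14 allows $D=(t+2)k\le3tk$.
- If $t\ge s-1$, then directly $\gamma\le s/k\le2t/k$.

Thus $\Gamma=\Theta(s^2/k^2+t/k)=\Theta(s/(kR))$.

*Sample complexity.* The upper bound follows from Theorem 5, since the two constructions have $M\le T_0$ for small $\varepsilon$.

For the lower bound, the interpolation leading to (5) works for every design, including those with $\gamma=0$, and gives $J\le15p\Gamma$. For fixed $k,s,p$, there are finitely many pairs and finitely many patterns of zeros and ones to interpolate. Hence $B$ is bounded uniformly over designs, and Lemma 12 applies with a common threshold on $\varepsilon$. ∎

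### C.6 Polynomial Accuracy

*Proof of Theorem 8.* We choose weights for which the winning probabilities form at most six clusters, so that an interpolant of bounded degree suffices.

*Choice of the pair.* Consider the polytope of vectors $\xi\in[-1,1]^k$ that sum to zero over $[k]$ and over every listed menu. It contains $0$ and is defined by at most $k/2+1$ equations. A vertex $\xi$ thus has at least $k/2-1\ge k/6$ coordinates equal to $\pm1$. After a change of sign, at least $k/12$ coordinates equal $1$. Since $\xi$ has mean zero, at least $k/3$ coordinates are at most $1/2$.

A menu contains at most $s^2/4$ pairs with one item from each of these two groups. By averaging, some pair satisfies
$$\xi_i-\xi_j\ge\frac12,\qquad\sum_{S\supseteq\{i,j\}}\mu(S)\le\frac{9s^2}{k^2}.\tag{6}$$

*Choice of the weights.* Let $\alpha=p^{11}/k$ and $\omega=4sp\le2/5$. Set $w_i=w_j=\omega$, and $w_\ell=\frac32+\alpha\xi_\ell$ for all other items. These weights are admissible. For $n=0,1,2$, put $W_n=\frac32(s-n)+n\omega$ and $y_n=3/(2W_n)$.

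Because $\xi$ sums to zero on listed menus, the values $q_{i,S}$ and $q_{j,S}$ on these menus are
$$x_i=\frac{\omega}{W_1-\alpha\xi_i},\qquad x_j=\frac{\omega}{W_1-\alpha\xi_j},\qquad x_{ij}=\frac{\omega}{W_2-\alpha(\xi_i+\xi_j)},$$
according as $S$ contains only $i$, only $j$, or both. Every other value $q_{a,S}$ on a listed menu is within $O(\alpha)$ of some $y_n$.

The three denominators lie in $[1,2s]$. Moreover, $y_n\ge1/s$, $x_i\le3/(5s)$, and $1/s\ge10p$. It follows that
$$|x_i-x_j|\ge\alpha p^2,\qquad|x_i-x_{ij}|\ge p^2,\qquad|x_i-y_n|\ge p.$$

*Choice of the perturbation.* Define
$$G(x):=\frac{(x-x_j)(x-x_{ij})\prod_{n=0}^2(x-y_n)^2}{\prod_{r=1}^8(x+r)},\qquad\psi:=\frac{G}{G(x_i)}.$$
All zeros of $G$ lie in $[0,1]$, and $|G(x_i)|=\Omega(\alpha p^{10})$. By partial fractions, $\psi$ is a constant plus $\psi_\theta$, with $\|\theta\|_1=O(\alpha^{-1}p^{-10})$. In the notation of Lemma 12, $B=O(kp^{-22})$.

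We have $\psi(x_i)=1$ and $\psi(x_j)=\psi(x_{ij})=0$. At all other values $q_{a,S}$ on listed menus, the double zeros give $|\psi|=O(\alpha p^{-10})=O(p/k)$. The only larger residual is that of item $i$ in menus that also contain $j$. By (4) and (6),
$$J\le15p\cdot\frac{9s^2}{k^2}+O\Big(\frac{p^2}{k^2}\Big)=O\Big(\frac{ps^2}{k^2}\Big).$$
Finally, the hypothesis gives $h=O(c\,p^{45}k^{-3})$. For a small constant $c$, the product $hB$ is small and $h^2B^4=O(p^2/k^2)$. Lemma 12 completes the proof. ∎

## Appendix D. Auxiliary Results

We use the one-arm case of Lemma 1 of Kaufmann et al. (2016), combined with their bound on the binary relative entropy.

**Lemma 15 (Change of measure).** *Let observations be i.i.d. from one of two mutually absolutely continuous distributions $P$ and $Q$, and let $N$ be an almost surely finite stopping time. Suppose an event determined at time $N$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$, where $\delta\le1/4$. Then*
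$$\mathbb E_P[N]\;D_{\rm KL}(P\,\|\,Q)\ge\log\frac1{2.4\,\delta}\ge\frac13\log\frac1\delta.$$
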